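# A short proof of the Nyström error bound for determinantal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method approximates a positive-semidefinite kernel from $k$ of its columns. Belabbas and Wolfe showed that if the columns are drawn with probability proportional to the corresponding principal minor, then the expected error is at most $k+1$ times the sum of all but the $k$ largest eigenvalues. The existing proofs known to us express the expected trace error through elementary symmetric polynomials in the eigenvalues, and then estimate those polynomials. We give a proof that needs neither step. The mean error matrix is a nonnegative combination of orthogonal projections of rank $k+1$, so the $k$ leading eigenvectors account for at most a fraction $k/(k+1)$ of its trace, and the bound follows on rearranging. The argument is self-contained, covers singular kernels with no separate case, and also gives the oversampling bound of Guruswami and Sinop.

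kernel methods | low-rank approximation | volume sampling

Many methods of data analysis require a low-rank approximation to a kernel that is too large to diagonalize. The Nyström method builds one from a few columns, and its accuracy depends on how they are chosen. The main theorem of Belabbas and Wolfe (1) gives a guarantee, valid for every kernel, when they are chosen by determinantal sampling. It is the kernel form of the volume sampling theorem of Deshpande, Rademacher, Vempala, and Wang (2).

The difficulty is that the sampling weights are principal minors, whereas the bound is stated in terms of eigenvalues. The usual link between the two is a formula for sums of principal minors, obtained from the Cauchy–Binet theorem or from the characteristic polynomial (1–4).

Our aim is to prove the theorem without evaluating any such sum. We rely on two geometric facts, both verified below: volume equals base times height, and the diagonal entries of an orthogonal projection lie between 0 and 1.

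## The Nyström Approximation as a Projection

Let $G$ be a real, symmetric, positive-semidefinite (SPSD) $n\times n$ matrix. Write $G=U\Lambda U^T$, with $U$ orthogonal, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $x_1,\dots,x_n$ be the columns of $X:=\Lambda^{1/2}U^T$, so that

$$X^TX=G,\qquad XX^T=\sum_{j=1}^n x_jx_j^T=\Lambda. \qquad \textbf{[1]}$$

For $I\subset\{1,\dots,n\}$, let $X_I$ consist of the columns indexed by $I$. Their Gram matrix $G_I=X_I^TX_I$ is a principal submatrix of $G$. Let $P_I$ be the orthogonal projection onto their span, and $Q_I$ the orthogonal projection onto its orthogonal complement. Any orthogonal projection $P$ satisfies $P_{ll}=|Pe_l|^2\in[0,1]$, where $e_l$ is the $l$th coordinate vector, and its trace equals its rank.

When $G_I$ is nonsingular, the *Nyström approximation* corresponding to $I$ is $\widetilde G:=CG_I^{-1}C^T$, where $C=X^TX_I$ holds the selected columns of $G$. Since $P_I=X_IG_I^{-1}X_I^T$, the error is $G-\widetilde G=X^TQ_IX$. This matrix has nonnegative eigenvalues, so its Frobenius norm $\|\cdot\|$ is at most its trace:

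$$\|G-\widetilde G\|\le\operatorname{tr}(G-\widetilde G)=\operatorname{tr}(X^TQ_IX)=\operatorname{tr}(\Lambda Q_I). \qquad \textbf{[2]}$$

## Main Results

We begin with the classical expansion of a projection in a dual basis, written with its denominators cleared. In this form it does not require linear independence.

**Lemma 1.** *For every $J\subset\{1,\dots,n\}$ with at least two elements,*

$$\sum_{j\in J}\det(G_{J\setminus j})\,x_jx_j^TQ_{J\setminus j}=\det(G_J)\,P_J. \qquad \textbf{[3]}$$

*Proof:* Let $h_j:=Q_{J\setminus j}\,x_j$, so that the left side is $\sum_{j\in J}\det(G_{J\setminus j})\,x_jh_j^T$. Replacing $x_j$ by $h_j$ subtracts from it a combination of the other vectors. This preserves the Gram determinant and makes the Gram matrix block diagonal, whence $\det(G_J)=\det(G_{J\setminus j})\,|h_j|^2$.

Since $h_j^Tx_j=|h_j|^2$ and $h_j^Tx_i=0$ for $i\in J\setminus j$, both sides of Eq. **3** send $x_i$ to $\det(G_J)\,x_i$ for each $i\in J$. Both sides also annihilate every vector orthogonal to these $x_i$, because each $h_j$ lies in their span. ∎

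**Randomized Selection by Determinantal Sampling.** Let $1\le k\le\operatorname{rank}(G)$, and draw a set $I$ of cardinality $k$ with probability

$$p_{G,k}(I):=Z^{-1}\det(G_I),\qquad Z:=\sum_{|I|=k}\det(G_I). \qquad \textbf{[4]}$$

The rank condition is exactly what is needed for $Z>0$. The following is Theorem 1 of ref. 1, together with the stronger bound on the trace.

**Theorem 1 [Belabbas–Wolfe (1)].** *Let $G$ be SPSD with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. If $I\sim p_{G,k}$, then the resulting Nyström approximation satisfies*

$$\mathbb E\|G-\widetilde G\|\le\mathbb E\operatorname{tr}(G-\widetilde G)\le(k+1)\sum_{l=k+1}^n\lambda_l. \qquad \textbf{[5]}$$

*Proof:* By **2**, it suffices to bound the trace of $M:=\Lambda\,\mathbb E\,Q_I$. Expand $\Lambda$ by Eq. **1**, noting that $x_j^TQ_I=0$ for $j\in I$. Grouping the terms according to $J=I\cup\{j\}$ and applying *Lemma 1* gives

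$$M=\frac1Z\sum_{|I|=k}\ \sum_{j\notin I}\det(G_I)\,x_jx_j^TQ_I=\frac1Z\sum_{|J|=k+1}\det(G_J)\,P_J. \qquad \textbf{[6]}$$

The weights are nonnegative, and each $P_J$ of nonzero weight has trace $k+1$ and diagonal entries at most 1. Hence $M_{ll}\le\operatorname{tr}(M)/(k+1)$. By definition we also have $M_{ll}=\lambda_l\,\mathbb E\,(Q_I)_{ll}\le\lambda_l$. Using the first bound for $l\le k$ and the second for $l>k$, we obtain

$$\operatorname{tr}(M)\le\frac{k}{k+1}\operatorname{tr}(M)+\sum_{l=k+1}^n\lambda_l,$$

which rearranges to **5**. ∎

**Deterministic Selection by Sorting.** For completeness, we note that the second theorem of ref. 1 also follows from **2**, by a standard argument. Its bound is smallest when $I$ indexes the $k$ largest diagonal entries of $G$.

**Theorem 2 [Belabbas–Wolfe (1)].** *If $G$ is SPSD and $G_I$ is nonsingular, then $\|G-\widetilde G\|\le\sum_{j\notin I}G_{jj}$.*

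*Proof:* We have $\operatorname{tr}(X^TQ_IX)=\sum_{j\notin I}|Q_Ix_j|^2\le\sum_{j\notin I}|x_j|^2=\sum_{j\notin I}G_{jj}$. ∎

**Remarks and Discussion.** The simplest earlier proof of *Theorem 1* that we know is the one found, with variations, in refs. 1–4. After the reduction to the trace, it has three steps:

1. Base times height and a regrouping of terms give $\mathbb E\operatorname{tr}(G-\widetilde G)=(k+1)Z^{-1}\sum_{|J|=k+1}\det(G_J)$.
2. The Cauchy–Binet theorem, or the expansion of the characteristic polynomial in principal minors, identifies the two sums of minors with the elementary symmetric polynomials $s_k(\lambda)$ and $s_{k+1}(\lambda)$.
3. A separate argument shows that $s_{k+1}(\lambda)\le s_k(\lambda)\sum_{l>k}\lambda_l$.

We keep the idea of the first step, which is due to that work, but carry it out before taking the trace. This costs the last two sentences of the proof of *Lemma 1*. In return, the second and third steps are replaced by the inequality $P_{ll}\le1$. No determinant is expanded, no symmetric polynomial appears, and $Z$ is never computed. The earlier route does yield the exact expected trace error as a function of the spectrum, which ours does not, but the theorem does not require it.

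The same proof covers oversampling. Splitting the diagonal of $M$ at any integer $0\le r\le k$, in place of $k$, gives $\operatorname{tr}(M)\le\frac r{k+1}\operatorname{tr}(M)+\sum_{l>r}\lambda_l$. Therefore

$$\mathbb E\operatorname{tr}(G-\widetilde G)\le\frac{k+1}{k+1-r}\sum_{l=r+1}^n\lambda_l. \qquad \textbf{[7]}$$

This is the bound of Guruswami and Sinop (4), who obtained it by strengthening the third step through Schur concavity and majorization.

The matrix $M$ has a direct meaning, although the proof does not use it. By Eq. **6** it is symmetric, so $\mathbb E\,Q_I$ commutes with $\Lambda$ and hence with $\Lambda^{1/2}$. It follows that $\mathbb E(G-\widetilde G)=UMU^T$; that is, $M$ is the mean error in spectral coordinates. The factor $k+1$ in **5** thus arises because no direction carries more than a fraction $1/(k+1)$ of the mean error.

Closed forms for the matrix averages in Eq. **6** are already known. Rodomanov and Kropotov (ref. 5, Lemma 3.3) sum the adjugates of the principal submatrices, and Belhadji, Bardenet, and Chainais (ref. 6, Proposition 9) compute the expected projection. Both results are stated in terms of symmetric polynomials, and Eq. **6** can be deduced from them. We also recall an expansion like *Lemma 1*, linked to the Faddeev–LeVerrier recursion, from work of Entezari, Banerjee, and coauthors on randomized iterative solvers, but we cannot give a verified reference. Bounding a trace through the diagonal of a projection is familiar from Ky Fan's principle (7). We therefore claim novelty for none of the identities or bounds themselves. What we have not found elsewhere is the observation that Eq. **6**, proved directly, bounds $\operatorname{tr}(M)$ in terms of itself and so makes the closed forms unnecessary.

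Finally, the factor $k+1$ also arises for the adaptive randomized pivoting method of Cortinovis and Kressner (8). Epperly (9) gives a short derivation of their bound from a regression identity of Dereziński and Warmuth (10). That method samples according to the minors of a rank-$k$ projection rather than those of $G$, so these results concern a different distribution from Eq. **4**.

## Worked Examples

As a check on Eq. **6**, take $k=1$ and $G=\begin{bmatrix}2&1\\1&2\end{bmatrix}$. Then $\Lambda=\operatorname{diag}(3,1)$, and we may take $x_1,x_2=(\sqrt3,\pm1)^T/\sqrt2$. The two indices are equally likely, so $\mathbb E\,Q_I=\operatorname{diag}(1/4,3/4)$ and $M=\operatorname{diag}(3/4,3/4)$. This agrees with the right side of Eq. **6**, in which $Z=4$, $\det(G)=3$, and $P_{\{1,2\}}$ is the identity.

The constant in *Theorem 1* is sharp, as is known for volume sampling (2). To see this, take $n=k+1$ and $G=\operatorname{diag}(t,\dots,t,1)$ with $t\ge1$. The error has rank one, so equality holds in **2**. The last sum in Eq. **6** has a single term, and it gives

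$$\mathbb E\|G-\widetilde G\|=\frac{(k+1)\,t^k}{t^k+k\,t^{k-1}}.$$

As $t\to\infty$ this tends to $k+1$, while $\sum_{l>k}\lambda_l=1$.

## Summary

We have proved the Belabbas–Wolfe bound for every SPSD kernel on which determinantal sampling is defined. The proof writes the mean error as a nonnegative combination of projections of rank $k+1$ and then bounds its diagonal entries. It uses neither the formula for sums of principal minors nor any inequality between symmetric polynomials, and changing one index gives the oversampling bound **7**.

## References

1. Belabbas M-A, Wolfe PJ (2009) Spectral methods in machine learning and new strategies for very large datasets. *Proc Natl Acad Sci USA* 106:369–374.
2. Deshpande A, Rademacher L, Vempala S, Wang G (2006) Matrix approximation and projective clustering via volume sampling. *Theory Comput* 2:225–247.
3. Deshpande A, Rademacher L (2010) Efficient volume sampling for row/column subset selection. *Proceedings of the 51st Annual IEEE Symposium on Foundations of Computer Science*, pp 329–338.
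4. Guruswami V, Sinop AK (2012) Optimal column-based low-rank matrix reconstruction. *Proceedings of the 23rd Annual ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1104.1732.
5. Rodomanov A, Kropotov D (2019) A randomized coordinate descent method with volume sampling. arXiv:1904.04587.
6. Belhadji A, Bardenet R, Chainais P (2020) Kernel interpolation with continuous volume sampling. arXiv:2002.09677.
7. Fan K (1949) On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc Natl Acad Sci USA* 35:652–655.
8. Cortinovis A, Kressner D (2024) Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv preprint.
9. Epperly EN (2025) Adaptive randomized pivoting and volume sampling. arXiv:2510.02513.
10. Dereziński M, Warmuth MK (2017) Unbiased estimates for linear regression via volume sampling. arXiv:1705.06908.
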